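# Debiased User Clustering for Personalization: Near-Optimal Rates with Few Samples per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis-based clustering trains $q$ models for $p$ clients and charges each client the loss of its best model. With $n$ samples per client on average, the known agnostic generalization bounds have a term of order at least $\sqrt{(\log q)/n}$, which does not decrease as clients are added. We show that this term can be reduced. For any loss class of finite pseudo-dimension, we give a debiased objective for which the term is also at most of order $q^{1/4}\log q\cdot(1/n+1/\sqrt{n\Lambda})$, where $\Lambda$ grows logarithmically with $p$. We also prove a lower bound for all algorithms. Together, the two bounds determine the minimax excess risk up to a factor $O(\log^2 q)$, and hence up to a constant for any fixed number of clusters.

## 1 Introduction

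Consider a keyboard provider that can maintain a handful of language models. It has a very large number of users, but each contributes only a few training sentences. To compare two candidate sets of models, the provider could compute the smallest empirical loss of each user and average the results. However, a minimum of noisy losses is biased downwards, and averaging over users does not remove the bias. A set of models can therefore win merely because its losses are noisier.

Mansour, Mohri, Ro, and Suresh (2020) formalized the choice of such a set as *hypothesis-based clustering*. Their main theorem bounds the uniform deviation of the empirical objective just described. Related bounds were given by Crammer and Mansour (2012), Deng and Qiao (2024), and Aliakbarpour et al. (2024). Without a realizability assumption, all of these need order $1/\epsilon^2$ samples per client to guarantee excess risk $\epsilon$, however many clients there are.

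Faster rates are known for a simpler problem, that of estimating the histogram of the biases of many coins (Tian et al., 2017; Vinayak et al., 2019). We show that a similar gain holds for clustering, uniformly over the hypothesis class, and we find its dependence on the number of models. Appendix A discusses these works and the origins of our techniques.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a hypothesis class and $\ell$ a loss with values in $[0,1]$. We assume that the loss class $\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$ has pseudo-dimension at most $d\ge1$. For binary classification with the zero-one loss, this is the VC dimension of $\mathcal H$. We write $\mathcal L_{\mathcal D}(h)$ for the expected loss under $\mathcal D$.

Client $k\in[p]$ holds $m_k\ge1$ samples from an arbitrary distribution $\mathcal D_k$, and all samples are independent. Let $m=\sum_km_k$ and $n=m/p$. For $q\ge2$ and $\mathbf h=(h_1,\dots,h_q)\in\mathcal H^q$, the clustering objective is
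$$\mathcal L(\mathbf h)=\sum_{k=1}^p\frac{m_k}{m}\min_{i\in[q]}\mathcal L_{\mathcal D_k}(h_i).$$
The *excess risk* of $\mathbf h$ is $\mathcal L(\mathbf h)-\inf\mathcal L$.

We put $L=\log(eq)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Lipschitz constants refer to $\|\cdot\|_\infty$. As usual, we assume that suprema are measurable and that empirical minima are attained.

### 2.2 Empirical clustering objective

Let $\widehat{\mathcal L}$ be obtained from $\mathcal L$ by replacing each $\mathcal D_k$ with its empirical distribution. Theorem 1 and Corollary 2 of Mansour et al. (2020) give, with probability at least $1-\delta$,
$$\sup_{\mathbf h}|\widehat{\mathcal L}(\mathbf h)-\mathcal L(\mathbf h)|=O\left(\sqrt{\frac{dq}{m}\log\frac{em}{d}}+\sqrt{\frac{\log(q/\delta)}{n}}\right).\tag{1}$$
Standard chaining sharpens the right side to
$$O\left(\sqrt{\frac{dq+\log(1/\delta)}{m}}+\sqrt{\frac Ln}\right).\tag{2}$$
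This agrees with the VC dimension bound $O(dq+p\log q)$ of Deng and Qiao (2024), and it is the best earlier rate that we know.

When clients are plentiful, the last term dominates. A better analysis of $\widehat{\mathcal L}$ cannot remove it: Appendix B.1 gives a class of three hypotheses on which the minimizer of $\widehat{\mathcal L}$ has excess risk at least $1/(28\sqrt n)$ as $p\to\infty$.

## 3 Our contributions

Our results are expressed through the function
$$\rho(n,K)=\frac{L}{\sqrt{n\,(L+K/\sqrt q)}}\ \asymp\ \min\left\{\sqrt{\frac Ln},\ \frac{q^{1/4}L}{\sqrt{nK}}\right\}.$$

- **A debiased objective.** We replace $\sqrt{L/n}$ in (2) by $\rho(n,\min\{n,\Lambda\})$, where $\Lambda$ is roughly $\log(p/(dq))$. The new bound makes no distributional assumption, allows unequal sample sizes, and is never worse than (2) up to a constant.
- **A lower bound.** No algorithm improves on the resulting excess risk by more than a factor $O(\log^2q)$. In particular, the exponent $1/4$ is optimal.
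- **Samples per client.** With enough clients, $\min\{1/\epsilon^2,\,q^{1/4}/\epsilon\}$ samples per client are necessary and sufficient for a small excess risk $\epsilon$, up to powers of $\log q$. For fixed $q$, this is a quadratic improvement.

Like (1), these results concern $\mathcal L$, which measures the quality of the set of models. They do not say that a client can identify its best model to the same accuracy from its own training samples.

## 4 Debiased user clustering

### 4.1 Estimating the loss of one client

Fix $\mathbf h$ and a client. Each sample gives a vector of $q$ losses, whose coordinates may be arbitrarily dependent. We want to estimate the smallest coordinate of its mean. Since we will average over clients, we can accept a large variance in exchange for a small bias.

**Proposition 1 (Appendix B.3).** *For all integers $1\le K\le n$, there is a function $T_{n,K}:([0,1]^q)^n\to\mathbb R$ with the following properties.*

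1. *If $Z_1,\dots,Z_n\in[0,1]^q$ are i.i.d. with mean $\mu$, then $|\mathbb E\,T_{n,K}(Z_1,\dots,Z_n)-\min_i\mu_i|\le C\rho(n,K)$.*
2. *Changing one argument changes $T_{n,K}$ by at most $Ce^{4K}/n$.*

The construction has two steps. First, we approximate the minimum of $q$ numbers by signed combinations of minima of about $D=\sqrt q$ of them. Second, we evaluate these minima on randomly weighted subsamples and extrapolate in the subsample size. For functions of $D$ coordinates, the extrapolation imitates a sample of size $nK/(D\log D)$. The noise of a sample of that size is $q^{1/4}/\sqrt{nK}$, up to logarithms.

### 4.2 Generalization bounds

For $\delta\in(0,1)$, let
$$\Lambda=\log\left(e+\frac{p}{dq\log(en)+\log(1/\delta)}\right),$$
and let $\widetilde{\mathcal L}$ be the objective defined in Section 4.3.

**Theorem 2 (Appendix B.4).** *With probability at least $1-\delta$,*
$$\sup_{\mathbf h\in\mathcal H^q}|\widetilde{\mathcal L}(\mathbf h)-\mathcal L(\mathbf h)|\le C\sqrt{\frac{dq+\log(1/\delta)}{m}}+C\rho\big(n,\min\{n,\Lambda\}\big).$$

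The excess risk of a minimizer is at most twice the uniform deviation, which gives the following.

**Corollary 3.** *With probability at least $1-\delta$, every minimizer of $\widetilde{\mathcal L}$ has excess risk at most*
$$C\sqrt{\frac{dq+\log(1/\delta)}{m}}+C\min\left\{\sqrt{\frac Ln},\ q^{1/4}L\left(\frac1n+\frac1{\sqrt{n\Lambda}}\right)\right\}.$$

To compare with (2), fix $q$ and $\delta$. If $p/d$ is a positive power of $n$, the rate improves from $1/\sqrt n$ to $1/\sqrt{n\log n}$. If $p/d$ is exponential in $n$, it improves to $1/n$. As in (1), the sample sizes enter only through their average.

### 4.3 Algorithm: ExtraCluster

> **Algorithm ExtraCluster**
>
> If $\Lambda\le32L$, set $\widetilde{\mathcal L}=\widehat{\mathcal L}$. Otherwise, define $\widetilde{\mathcal L}(\mathbf h)$ as follows.
>
> 1. Client $k$ computes the losses of $h_1,\dots,h_q$ on its samples and rounds them down to multiples of $1/\lceil n\rceil$.
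> 2. It applies $T_{m_k,K_k}$ to these $m_k$ vectors, where $K_k=\min\{m_k,\lfloor\Lambda/32\rfloor\}$.
> 3. The server averages the results with weights $m_k/m$.
>
> Output a minimizer of $\widetilde{\mathcal L}$.

For a given $\mathbf h$, each client returns a single number. Our guarantee is statistical, and we do not claim that the minimization can be done efficiently.

## 5 Lower bounds

In this section, every client has exactly $n$ samples. Let $\epsilon^*$ be the infimum of those $\epsilon$ with the following property: for every loss class of pseudo-dimension at most $d$, some algorithm has excess risk at most $\epsilon$ with probability at least $9/10$, for all $\mathcal D_1,\dots,\mathcal D_p$. Define
$$\Lambda_0=\log\left(e+\frac p{dq\log(en)}\right),\qquad\rho_0=\rho\big(n,\min\{n,\Lambda_0\}\big).$$

**Theorem 4 (Appendix C).** *If $p\ge q$ and $d\ge4\log_2q$, then*
$$\epsilon^*\ge c\min\left\{1,\sqrt{\frac{dq}{m}}\right\}+\frac{c}{L^2}\min\{1,\rho_0\}.$$
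*This holds already for binary classification with the zero-one loss.*

For $\delta=1/10$ we have $\Lambda\asymp\Lambda_0$, so Corollary 3 gives $\epsilon^*\le C\min\{1,\sqrt{dq/m}+\rho_0\}$. The two bounds thus differ by a factor $O(L^2)$.

**Corollary 5.** *Under the assumptions of Theorem 4, with constants depending only on $q$,*
$$\epsilon^*\asymp\min\left\{1,\ \sqrt{\frac d{np}}+\frac1n+\frac1{\sqrt{n\log\big(e+\frac p{d\log(en)}\big)}}\right\}.$$

Hence the exponential number of clients that ExtraCluster uses to reach the rate $1/n$ is necessary, and no number of clients gives a better rate.

## 6 Conclusion

The $1/\sqrt n$ barrier in hypothesis-based clustering comes from the bias of the empirical objective. We gave a debiased objective and showed that its excess risk is minimax optimal up to a factor $O(\log^2q)$. Closing this gap and finding a practical optimization method remain open.

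## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
- K. Crammer, Y. Mansour. Learning multiple tasks using shared hypotheses. NeurIPS, 2012.
- Y. Deng, M. Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.
- W. Feller. Diffusion processes in genetics. Second Berkeley Symposium, 1951.
- P. Guo, T. Zhang, X. Lin, X. Li, Z.-R. Tang, Q. Zhang. Few-for-many personalized federated learning. arXiv:2603.11992, 2026.
- J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Inform. Theory, 2020.
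- J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.
- S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- A. Sherstov. The intersection of two halfspaces has high threshold degree. FOCS, 2009.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
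- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

## A Related works

### A.1 Learning shared hypotheses

Crammer and Mansour (2012) bounded the VC dimension of the class formed by $q$ models together with an assignment of clients. Deng and Qiao (2024) removed a logarithmic factor from that bound. Aliakbarpour et al. (2024) showed that a shared representation can be learned with fewer samples per task than the tasks themselves require. Their bounds with very few samples assume realizability, and their agnostic bounds use order $1/\epsilon^2$ samples per task. Guo et al. (2026) study the same objective as we do and state a statistical error of order $\sqrt{(qd+\log(p/\delta))/n}$.

### A.2 Bias reduction

For $p$ coins tossed $n$ times each, Tian et al. (2017) obtained the Wasserstein rate $1/n$ for large $p$, with an extension to several coins per individual. Vinayak et al. (2019) obtained $1/\sqrt{n\log p}$ in an intermediate range, and Lee and Kennedy (2026) treat smooth populations. The shape of our rate in $n$ and $p$ is thus familiar. What is new is the uniformity over a hypothesis class with dependent losses, the exponent $1/4$, and the lower bound on excess risk.

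Several ingredients have precedents.

- Loustau (2013) minimizes a deconvolved risk for clustering under known additive noise.
- Extrapolation in the noise level or the sample size underlies simulation-extrapolation (Cook and Stefanski, 1994) and the generalized jackknife (see Jiao and Han, 2020).
- Our random weights follow the transition law of the branching diffusion of Feller (1951).
- Lemma 9 adapts approximate inclusion-exclusion (Linial and Nisan, 1990).
- The lower bound combines moment-matching priors (Lepski et al., 1999; Cai and Low, 2011) with the approximate degree argument for OR (Nisan and Szegedy, 1994). We compose the two in the manner of dual block composition (see Sherstov, 2009).

## B Supplementary material for debiased clustering

### B.1 Example for the suboptimality of the empirical objective

Let $q=2$, $\mathcal H=\{g,h_0,h_1\}$, and $m_k=n$. Let $\bar Y$ be the mean of $n$ fair bits and $\beta=\mathbb E|\bar Y-1/2|$. Comparing second and fourth moments gives $\beta\ge1/\sqrt{12n}$.

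Half of the clients have the constant loss vector $(0,1,1)$. A quarter have $(Y,1-Y,1)$, with $Y$ a fair bit. The last quarter have $(Y',1,0)$, with $Y'\sim\mathrm{Ber}(\beta/2)$. Then $\mathcal L(g,h_0)=(1+\beta)/8$ and $\mathcal L(g,h_1)=1/8$.

As $p\to\infty$, $\widehat{\mathcal L}(g,h_0)$ tends in probability to $(1-\beta)/8$, while every other unordered pair has limit at least $1/8$. So, with probability tending to one, the empirical minimizer has excess risk $\beta/8\ge1/(28\sqrt n)$.

### B.2 Auxiliary lemmas

Let $Z,Z_1,Z_2,\ldots\in[0,1]^q$ be i.i.d. with mean $\mu$. For $u>0$, draw independently $N\sim\mathrm{Poisson}(1/u)$, standard exponential variables $E_i$, and a standard Gaussian vector $G\in\mathbb R^q$. For a Lipschitz function $g$ and $v>0$, define
$$X_u=u\sum_{i\le N}E_iZ_i,\qquad\Phi_g(u,v)=\mathbb E\,g(X_u+\sqrt v\,G).$$
For $\zeta\in\mathbb C^q$ with $u\|\mathrm{Re}\,\zeta\|_1<1$, the compound Poisson formula gives
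$$\mathbb E\,e^{\zeta\cdot(X_u+\sqrt vG-\mu)}=\chi_u(\zeta):=\exp\left(\mathbb E\Big[\frac w{1-uw}-w\Big]+\frac v2\,\zeta\cdot\zeta\right),\qquad w=\zeta\cdot Z.\tag{3}$$

**Lemma 6.** *If $g$ is $1$-Lipschitz and $v\le1/L$, then $|\Phi_g(v,v)-g(\mu)|\le C\sqrt{vL}$.*

*Proof.* By (3), every coordinate $Y_i$ of $Y=X_v+\sqrt vG-\mu$ satisfies $\log\mathbb Ee^{\tau Y_i}\le3v\tau^2$ for $|\tau|\le1/(2v)$. Hence $\mathbb E\|Y\|_\infty\le(\log(2q)+3v\tau^2)/\tau$ for such $\tau>0$. Take $\tau=\frac12\sqrt{L/v}$. ∎

The next lemma is the reason for using exponential weights.

**Lemma 7.** *Let $g$ be $1$-Lipschitz and depend on at most $D$ coordinates, and let $v\le1$. Then $\Phi_g(\cdot,v)$ extends analytically to $\mathrm{Re}\,u>0$. For $\mathrm{Re}\,u\ge v/2$,*
$$|\Phi_g(u,v)-g(\mu)|\le2\sqrt v\,\big(32D|u|^2/v^2\big)^{D+1}.$$

*Proof.* The bound increases with $D$, so we may discard the unused coordinates and work in $\mathbb R^D$. Fix $u$ with $\mathrm{Re}\,u>0$, and let $\sigma=|u|^2/\mathrm{Re}\,u=1/\mathrm{Re}(1/u)$.

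Let $w$ be a complex number whose real part $\alpha$ satisfies $|\alpha|\le1/(8\sigma)$. Then $1-uw\ne0$, and with $y=|uw|$,
$$\mathrm{Re}\Big[\frac w{1-uw}-w\Big]=\frac{2\alpha\,\mathrm{Re}(uw)-\alpha y^2-y^2/\sigma}{|1-uw|^2}\le\frac{2|\alpha|y-y^2/(2\sigma)}{|1-uw|^2}\le8\sigma\alpha^2.$$
For the last step, the numerator is at most $2\sigma\alpha^2$. It is positive only if $y<4\sigma|\alpha|\le1/2$, and then the denominator is at least $1/4$.

Define $\chi_u$ for complex $u$ by the right side of (3). For $t,\tau\in\mathbb R^D$ with $\|\tau\|_1\le1/(8\sigma)$, we obtain
$$|\chi_u(\tau+it)|\le\exp\big((8\sigma+v/2)\|\tau\|_1^2-v\|t\|_2^2/2\big).\tag{4}$$

Let $k_u(x)=(2\pi)^{-D}\int\chi_u(it)e^{-it\cdot x}dt$. This function is analytic in $u$. For real $u$, it is the density of $X_u+\sqrt vG-\mu$.

Put $\lambda=8\max\{\sigma,\sqrt\sigma,\sqrt v\}$. In a coordinate $j$ with $|x_j|=\|x\|_\infty$, shift the contour to $\tau_j=\mathrm{sign}(x_j)/\lambda$. By (4),
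$$|k_u(x)|\le2(2\pi v)^{-D/2}e^{-\|x\|_\infty/\lambda}.$$
This bound is locally uniform in $u$, so $\int g(\mu+x)k_u(x)\,dx$ is an analytic extension of $\Phi_g(\cdot,v)$. Fourier inversion gives $\int k_u=\chi_u(0)=1$. Therefore
$$|\Phi_g(u,v)-g(\mu)|\le\int\|x\|_\infty|k_u(x)|\,dx\le\frac{2\cdot2^DD\,D!\,\lambda^{D+1}}{(2\pi v)^{D/2}}\le2\sqrt v\Big(\frac{D\lambda}{\sqrt v}\Big)^{D+1}.$$
If $\mathrm{Re}\,u\ge v/2$, then $\sigma\le2|u|^2/v$ and $|u|/v\ge1/2$. Since $v\le 1$, these give $\lambda/\sqrt v\le32|u|^2/v^2$. ∎

**Lemma 8.** *Let $a,K\ge1$ be integers, $u_1>0$, and $u_l=u_1(1+(l-1)/K)$ for $l\in[K]$. Suppose that $v\le u_1/2$ and $s:=Kv/(2u_1)\ge a+1$. There are real weights $w_l$, with $\sum_lw_l=1$ and $\sum_l|w_l|\le2e^{4K}$, such that*
$$\Big|\sum_lw_l\Psi(u_l)-\Psi(v)\Big|\le2^{a+2}Me^{-s}$$
*for every $\Psi$ that is analytic on $\mathrm{Re}\,u>0$ and satisfies $|\Psi(u)|\le M(|u|/v)^a$ on $\mathrm{Re}\,u\ge v/2$.*

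*Proof.* Define
$$B(u)=\prod_l\frac{u_l-u}{u_l+u},\qquad w_l'=\Big(\frac v{u_l}\Big)^{a+1}\frac{B(v)}{B'(u_l)(v-u_l)}.$$
On $\mathrm{Re}\,u\ge v/2$, the function
$$I(u)=\Psi(u)\Big(\frac vu\Big)^{a+1}\frac{B(v)}{B(u)(u-v)}$$
is $O(|u|^{-2})$ at infinity, and its residues sum to $\Psi(v)-\sum_lw_l'\Psi(u_l)$.

On the line $u=v/2+iy$, we have $|B(u)|\ge B(v/2)$. Moreover, $(\log B)'\le-\sum_l2/u_l\le-K/u_1$ on $[0,v]$, so $B(v)/B(v/2)\le e^{-s}$. The residue theorem yields
$$\Big|\Psi(v)-\sum_lw_l'\Psi(u_l)\Big|\le\frac{Me^{-s}}{2\pi}\int_{\mathbb R}\frac{v\,dy}{v^2/4+y^2}=Me^{-s}.\tag{5}$$

Next,
$$|B'(u_l)|\ge\frac{(l-1)!\,(K-l)!}{4u_1(4K)^{K-1}}\ge\frac{(K-1)!}{4u_1(8K)^{K-1}}\ge\frac{2}{u_1(8e)^K}.$$
Since $u_l-v\ge u_1/2$, we get $\sum_l|w_l'|\le K(8e)^K\le e^{4K}$.

Let $W=\sum_lw_l'$. Applying (5) with $\Psi=1$ and $M=2^a$ gives $|1-W|\le2^ae^{-s}\le1/2$. Set $w_l=w_l'/W$. As $|\Psi(v)|\le M$, the error of these weights is at most $2(1+2^a)Me^{-s}$. ∎

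**Lemma 9.** *For every even $D\ge2$, there is a function $F_D(x)=\sum_Sc_S\min_{i\in S}x_i$, where $S$ ranges over nonempty subsets of $[q]$ of size at most $D$, such that $\sum_S|c_S|\le11^D$ and $\min_ix_i-F_D(x)$ is $(6\sqrt q/D)$-Lipschitz.*

*Proof.* With $\mathrm{Ch}_D$ the Chebyshev polynomial, let
$$Q(y)=\frac{1-\mathrm{Ch}_D(1-2y)}{2D^2y},\qquad\text{so that}\qquad Q(\sin^2\theta)=\frac{\sin^2D\theta}{D^2\sin^2\theta}.$$
Then $Q(0)=1$ and $Q(1)=0$, so $Q(y)=\sum_{a=1}^{D-1}c_a(1-y)^a$. On the circle $|1-y|=2$, we have $|y|\ge1$ and $|1-2y|\le5$, and hence $|Q|\le11^D$. Cauchy's estimate gives $\sum_a|c_a|\le11^D$.

Let $I_1,I_2,\dots$ be independent and uniform on $[q]$. In terms of the order statistics $x_{(1)}\le\dots\le x_{(q)}$, set
$$F_D(x)=\sum_ac_a\,\mathbb E\min\{x_{I_1},\dots,x_{I_a}\}=\sum_{i=1}^q\Big[Q\Big(\frac{i-1}q\Big)-Q\Big(\frac iq\Big)\Big]x_{(i)}.$$
Order statistics are $1$-Lipschitz. So the Lipschitz constant of $x_{(1)}-F_D(x)$ is at most twice the total variation of $Q$ on $[1/q,1]$.

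From $|\sin D\theta|\le D\sin\theta$ we get $|\frac{d}{d\theta}Q(\sin^2\theta)|\le3/(D\sin^2\theta)$. Integrating from $\arcsin q^{-1/2}$ to $\pi/2$ bounds the variation by $3\sqrt q/D$. ∎

### B.3 Proof of Proposition 1

Here $n$ is the integer in the proposition. We use repeatedly that $\rho(n,K)\ge1/\sqrt{2nK}$ for $K\ge1$. Let $A\ge150$ be an absolute constant, fixed below. Take the nodes of Lemma 8 with $u_1=150/n$, and for $j\ge0$ put
$$D_j=2^{j+1}\lceil\sqrt q\rceil,\qquad v_j=\frac{Au_1D_j\log(eD_j)}K.$$

If $v_0>u_1/2$, then $K\le C\sqrt qL$, so $\rho(n,K)\ge c\sqrt{L/n}$. In this case, the smallest coordinate of the sample mean has both properties, by Hoeffding's maximal inequality.

Assume now that $v_0\le u_1/2$. Then $n\ge K\ge2AD_0\ge300L$, so $u_1\le1/L$. Let $J\ge1$ be the first index with $v_J>u_1/2$, and reset $v_J$ to $u_1$. For all $j\le J$, we have $v_j\le1/L$ and $v_j\le2^{j+1}(j+1)v_0$.

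**The estimator.** Define
$$H_0=F_{D_0},\qquad H_j=F_{D_j}-F_{D_{j-1}}\ \ (0<j<J),\qquad H_J=\min-F_{D_{J-1}}.$$
These functions sum to the minimum, and $H_j$ is $9\cdot2^{-j}$-Lipschitz by Lemma 9.

For $j<J$, let $w_{jl}$ be the weights of Lemma 8 with $v=v_j$ and $a=2D_j+2$. That lemma applies because $s=AD_j\log(eD_j)/2\ge a+1$. Let $w_{J1}=1$ and $w_{Jl}=0$ for $l>1$. We set
$$T_{n,K}(z_1,\dots,z_n)=\sum_{j=0}^J\sum_{l=1}^Kw_{jl}\ \mathbb E\,H_j\Big(u_l\sum_{i\le\min\{N_l,n\}}E_iz_i+\sqrt{v_j}\,G\Big),$$
where the expectation is over $N_l\sim\mathrm{Poisson}(1/u_l)$, the $E_i$, and $G$.

**Bounded differences.** Changing $z_i$ moves the argument of $H_j$ by at most $u_lE_i$. So it changes $T_{n,K}$ by at most
$$\sum_{j,l}9\cdot2^{-j}|w_{jl}|u_l\le Ce^{4K}/n.\tag{6}$$

**Bias.** Since $1/u_l\le n/150$ and $e^5<150$, we have $\mathbb E(N_l-n)_+\le\mathbb Ee^{5(N_l-n)}\le e^{-4n}$. By (6) and $K\le n$, removing the truncation at $n$ gives
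$$\Big|\mathbb E\,T_{n,K}-\sum_{j,l}w_{jl}\Phi_{H_j}(u_l,v_j)\Big|\le\frac Cn.$$

Fix $j<J$ and write $D=D_j$. The function $H_j$ is a combination of minima of at most $D$ coordinates, with total absolute weight at most $2\cdot11^D$. By Lemma 7, $\Psi(u)=\Phi_{H_j}(u,v_j)-H_j(\mu)$ satisfies the hypothesis of Lemma 8 with $M=4\cdot11^D(32D)^{D+1}\sqrt{v_j}$. Hence
$$\Big|\sum_lw_{jl}\Phi_{H_j}(u_l,v_j)-\Phi_{H_j}(v_j,v_j)\Big|\le2^{2D+4}M(eD)^{-AD/2}\le\frac{\sqrt{v_j}}D\le2^{-j}\sqrt{v_j},$$
once $A$ is a large enough absolute constant. For $j=J$, the left side is zero.

Finally, Lemma 6 gives $|\Phi_{H_j}(v_j,v_j)-H_j(\mu)|\le C2^{-j}\sqrt{v_jL}$. Summing over $j$, the bias is at most
$$\frac Cn+C\sqrt{v_0L}\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\le\frac{Cq^{1/4}L}{\sqrt{nK}}.$$
This is at most $C\rho(n,K)$, because $v_0\le u_1/2$ implies $K\ge c\sqrt qL$. ∎

### B.4 Proof of Theorem 2

**The case $\Lambda\le32L$.** Here $\rho(n,\min\{n,\Lambda\})\ge c\sqrt{L/n}$, so it suffices to prove (2). We follow the argument of Mansour et al. (2020). With $\widehat{\mathcal D}_k$ the empirical distributions,
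$$m\sup_{\mathbf h}|\widehat{\mathcal L}-\mathcal L|\le\max_{f:[p]\to[q]}\ \sum_{i=1}^q\sup_{h\in\mathcal H}\Big|\sum_{k:f(k)=i}m_k\big(\mathcal L_{\widehat{\mathcal D}_k}(h)-\mathcal L_{\mathcal D_k}(h)\big)\Big|.$$
An inner supremum that involves $s$ independent samples has expectation at most $C\sqrt{ds}$. This is the standard consequence of symmetrization and the entropy integral for classes of pseudo-dimension $d$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). For fixed $f$, the sum therefore has expectation at most $C\sqrt{dqm}$. McDiarmid's inequality and a union bound over the $q^p$ maps $f$ give (2).

**The case $\Lambda>32L$: bias.** Rounding changes each expected loss by at most $1/n$. By Proposition 1, for every $\mathbf h$,
$$|\mathbb E\widetilde{\mathcal L}(\mathbf h)-\mathcal L(\mathbf h)|\le\frac1n+C\sum_k\frac{m_k}m\big(\rho(m_k,m_k)+\rho(m_k,\Lambda)\big).$$
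The functions $t\rho(t,t)=L\sqrt{t/(L+t/\sqrt q)}$ and $t\rho(t,\Lambda)$ are concave in $t$. By Jensen's inequality, the right side is at most
$$1/n+C\rho(n,n)+C\rho(n,\Lambda)\le C\rho(n,\min\{n,\Lambda\}).$$

**The case $\Lambda>32L$: fluctuations.** Changing one sample changes $\widetilde{\mathcal L}(\mathbf h)$ by at most $b=Ce^{\Lambda/8}/m$. Let $S$ be the data and $S'$ an independent copy. Then
$$\mathbb E\sup_{\mathbf h}|\widetilde{\mathcal L}_S-\mathbb E\widetilde{\mathcal L}|\le\mathbb E\sup_{\mathbf h}|\widetilde{\mathcal L}_S-\widetilde{\mathcal L}_{S'}|.$$
Swap corresponding samples of $S$ and $S'$ according to $m$ independent random signs. This preserves the joint law. Conditionally on the $2m$ points, each difference $\widetilde{\mathcal L}_S(\mathbf h)-\widetilde{\mathcal L}_{S'}(\mathbf h)$ is an odd function of the signs, with bounded differences $2b$. It is therefore centered and sub-Gaussian with variance parameter $mb^2$.

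The rounded losses of a hypothesis are determined by $2m\lceil n\rceil\le4pn^2$ threshold comparisons. By Sauer's lemma, the number of distinct functions of the signs is at most $\Gamma=(e+4epn^2/d)^{dq}$. The sub-Gaussian maximal inequality and McDiarmid's inequality now give, with probability at least $1-\delta$,
$$\sup_{\mathbf h}|\widetilde{\mathcal L}-\mathbb E\widetilde{\mathcal L}|\le Cb\sqrt{m\log(2\Gamma/\delta)}.\tag{7}$$

Let $V=dq\log(en)+\log(1/\delta)$. We have $1+p/d\le e^\Lambda V/d$ and $dq\log(V/d)\le V(L+1)$. Since $\Lambda\ge L$, it follows that $\log(2\Gamma/\delta)\le CV\Lambda$. Also, $p\ge Ve^\Lambda/2$. So the right side of (7) is at most
$$Ce^{-3\Lambda/8}\sqrt{\Lambda/n}\le C/\sqrt{n\Lambda}\le C\rho(n,\min\{n,\Lambda\}).\qquad∎$$

## C Supplementary material for lower bounds

We use absolute constants $c_0$ (small), $C_1$ (large), and $C_2$ (large), chosen in this order. Put
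$$r=\lfloor q/2\rfloor,\qquad D=\lceil\sqrt r/6\rceil,\qquad K=C_2\min\{n,\Lambda_0\},$$
$$\kappa=2L+\frac KD,\qquad R=\min\Big\{\frac14,\sqrt{\frac\kappa n}\Big\},\qquad\gamma=\frac{c_0R}{\kappa L}.$$
We first check that
$$\gamma\ge c\min\{1,\rho_0\}/L^2.\tag{8}$$
We have $\kappa\le C(L+\min\{n,\Lambda_0\}/\sqrt q)$. If $R=\sqrt{\kappa/n}$, then $\gamma=c_0/(L\sqrt{n\kappa})\ge c\rho_0/L^2$. If $R=1/4$ and $n\ge L$, then $\kappa\le Cn$, and the same estimate holds up to a constant. If $R=1/4$ and $n<L$, then $\kappa\le CL$ and $\gamma\ge c/L^2$.

For a signed measure $\Pi$ on distributions, write $\mathsf M(\Pi)=\int P^{\otimes n}d\Pi(P)$. We identify a point $x\in[-R,R]$ with the distribution $\mathrm{Ber}(1/2-x)$.

### C.1 Priors for one hypothesis

**Lemma 10.** *There are probability measures $\pi_0,\pi_1$ on $[-R,R]$ such that*
$$\|\mathsf M(\pi_1)-\mathsf M(\pi_0)\|_1\le e^{-\kappa},\qquad\pi_1(\{\gamma\})\ge\frac14,$$
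$$\int x_+\,d\pi_0\le\frac\gamma{40r},\qquad\int(x-\gamma)_+\,d\pi_1\le\frac\gamma{40r}.$$

*Proof.* We use the following form of the two-constants theorem. Let $f$ be analytic on a closed upper half-disk of radius $t$ centered at $0$, with $|f|\le1$ on the diameter and $|f|\le e^M$ on the arc, where $M\ge0$. Then
$$|f(z)|\le e^{2M|z|/t}.\tag{9}$$
Indeed, the harmonic measure of the arc at $z$ is $\frac2\pi\arg\frac{t+z}{t-z}\le2|z|/t$.

For $T:\{0,1\}^n\to\mathbb R$, define the polynomial
$$g_T(z)=\sum_{\omega\in\{0,1\}^n}T(\omega)(1/2-z)^{|\omega|}(1/2+z)^{n-|\omega|}.$$
Let $W(x)=1+20rx_+/\gamma$. We claim that if $|T|\le e^\kappa$ and $|g_T|\le W$ on $[-R,R]$, then $|g_T(\gamma)|\le2$.

For $z=x+iy$ with $|z|\le R$, we have $|1/2\pm z|\le1/2\pm x+2y^2$. Thus $|g_T(z)|\le e^\kappa(1+4R^2)^n\le e^{5\kappa}$.

Put $x_0=RL/\kappa\le R$, so that $\gamma=c_0x_0/L^2$, and put $U=1+20rL^2/c_0$. In the closed upper half-plane, $|1-iz/x_0|\ge\max\{1,|x|/x_0\}$. So (9) applies to $g_T(z)/(U(1-iz/x_0))$ with $t=R$ and $M=5\kappa$. Using conjugation symmetry for the lower half-plane, we get
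$$|g_T(z)|\le2Ue^{10L}\le e^{C_0L}\quad\text{for }|z|\le x_0,\qquad\text{where }C_0=13+\log(42/c_0).$$

Now apply (9) to $g_T(-\zeta^2)$ with $t=\sqrt{x_0}$, which is possible because $W=1$ on $[-R,0]$. At $\zeta=i\sqrt\gamma$, this gives $|g_T(\gamma)|\le e^{2C_0\sqrt{c_0}}$. The claim follows for small $c_0$.

By the claim, the functional $(e^{-\kappa}T,\,g_T/W)\mapsto g_T(\gamma)$ has norm at most $2$ on a subspace of $\mathbb R^{\{0,1\}^n}\times C[-R,R]$ with the supremum norm. The Hahn–Banach and Riesz theorems give signed measures $\xi$ on $\{0,1\}^n$ and $\nu$ on $[-R,R]$ with
$$\mathsf M(\delta_\gamma)=\xi+\mathsf M(\nu),\qquad e^\kappa\|\xi\|_1+\int W\,d|\nu|\le2.$$
Let $\pi_1$ and $\pi_0$ be $(\delta_\gamma+\nu^-)/4$ and $\nu^+/4$, each completed to a probability measure by an atom at $0$. The two added masses differ by at most $\|\xi\|_1/4$. Hence $\|\mathsf M(\pi_1)-\mathsf M(\pi_0)\|_1\le\|\xi\|_1/2\le e^{-\kappa}$. The two integral bounds follow from $\int x_+\,d|\nu|\le\gamma/(10r)$. ∎

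### C.2 Priors for many hypotheses

Let $b\ge1$ be the largest integer with $\Delta:=2^{-b-1}\ge R$. For a distribution $P$ on $\{0,1\}^r$ with mean $\mu$, define
$$G(P)=\min\big\{\Delta,\ (1/2-\min_i\mu_i)_+\big\}.$$

**Lemma 11.** *There are priors $\Pi_0,\Pi_1$ on such distributions with*
$$\mathbb E_{\Pi_1}G-\mathbb E_{\Pi_0}G\ge\frac\gamma{50},\qquad\max_a\mathbb E_{\Pi_a}G^2\le3\gamma R,\qquad\|\mathsf M(\Pi_1)-\mathsf M(\Pi_0)\|_1\le e^{-K-L}.$$
*If $\Lambda_0\ge n$, we can also arrange that $\mathsf M(\Pi_1)=\mathsf M(\Pi_0)$.*

*Proof.* For $s\in[0,1]$, draw $x_1,\dots,x_r$ independently from $(1-s)\pi_0+s\pi_1$, and let $P=\bigotimes_i\mathrm{Ber}(1/2-x_i)$. Then $G(P)=\max\{0,x_1,\dots,x_r\}\le R$. By Lemma 10, the function $\varphi(s)=\mathbb EG(P)$ satisfies
$$0\le\varphi\le41\gamma/40,\qquad\varphi(0)\le\gamma/40,\qquad\varphi(1/r)\ge(1-e^{-1/4})\gamma\ge\gamma/5.$$

Suppose that a polynomial $Q$ of degree less than $D$ were within $\gamma/40$ of $\varphi$ on $[0,1]$. Then $|Q|\le2\gamma$ and $Q(1/r)-Q(0)\ge\gamma/8$. But Markov's inequality for polynomials gives $|Q'|\le4(D-1)^2\gamma<r\gamma/9$, a contradiction.

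By duality, there are therefore probability measures $\omega_0,\omega_1$ on $[0,1]$ whose moments of order less than $D$ agree, and such that $\int\varphi\,d(\omega_1-\omega_0)\ge\gamma/20$. Let $\Pi_a$ be the law of $P$ when $s\sim\omega_a$. The gap between the means of $G$ is at least $\gamma/20$, and $\mathbb E_{\Pi_a}G^2\le2\gamma R$.

Given $s$, the $n$ samples have law $(\mathsf M(\pi_0)+s\,\mathsf M(\pi_1-\pi_0))^{\otimes r}$. Expand this in powers of $s$. Since $re^{-\kappa}\le e^{-1-L-K/D}$, we get
$$\|\mathsf M(\Pi_1)-\mathsf M(\Pi_0)\|_1\le\sum_{j\ge D}(re^{-\kappa})^j\le e^{-K-L}.$$

Now let $\Lambda_0\ge n$, so that $K=C_2n$. The signed measure $\mathsf M(\Pi_1)-\mathsf M(\Pi_0)$ is invariant under permutations of the samples. By polarization, the symmetrization of a point mass at $(z_1,\dots,z_n)$ equals
$$\frac1{n!}\sum_{\emptyset\ne S\subseteq[n]}(-1)^{n-|S|}|S|^n\Big(\frac1{|S|}\sum_{i\in S}\delta_{z_i}\Big)^{\otimes n}.$$
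The absolute values of the coefficients sum to at most $(2e)^n\le e^{2n}$. Hence $\mathsf M(\Pi_1)-\mathsf M(\Pi_0)=\mathsf M(\Xi)$ for a signed measure $\Xi$ whose positive and negative parts have a common mass $t\le e^{2n-K-L}$.

We have $\gamma R\ge c_0/(16nL(2L+K))$, so $t\le\gamma R/40$ when $C_2$ is large. The priors $(\Pi_1+\Xi^-)/(1+t)$ and $(\Pi_0+\Xi^+)/(1+t)$ have identical mixtures. Their gap is at least $(\gamma/20-t)/(1+t)\ge\gamma/50$, and their second moments are at most $2\gamma R+t\le3\gamma R$. ∎

### C.3 Proof of Theorem 4

It suffices to prove the two terms separately. All labels will be $0$, so a binary hypothesis coincides with its loss. Clients that a construction does not use sample a null point, on which all hypotheses vanish.

We use Assouad's argument in the following form. Suppose that a string $\sigma$ of bits is uniform, and that flipping one bit changes the law of the data by at most $1/3$ in total variation. Then any estimator errs on each bit with probability at least $1/3$. Consequently, it errs on at least a sixth of the bits with probability at least $1/5$.

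**The first term.** For $j\in[q]$ and $\theta\in\{0,1\}^d$, let $h_{j,\theta}(j',l,y)$ equal $1_{\theta_l\ne y}$ if $j'=j$, and $1$ otherwise. All points of a shattered set have the same $j'$, and such points admit at most $2^d+1$ patterns. So the VC dimension is at most $d$.

Let $N=\lfloor p/q\rfloor$ and $\epsilon=\frac18\min\{1,\sqrt{d/(nN)}\}$. For each $j$, let $N$ clients sample $(j,l,y)$, where $l$ is uniform on $[d]$ and $y=\sigma_{jl}$ with probability $1/2+\epsilon$. Flipping one bit gives Kullback–Leibler divergence at most $9\epsilon^2nN/d$, and hence total variation at most $1/3$.

If the output contains no hypothesis with some index $j$, then it contains two with another index. Replacing one of those two by a hypothesis with index $j$ lowers the sum of the clients' losses by at least $N(1/2-\epsilon)-2\epsilon N\ge0$. So we may assume that the output has one hypothesis per index, and thus estimates $\sigma$. With probability at least $1/5$, its excess risk is at least $(qN/p)(2\epsilon/6)\ge c\min\{1,\sqrt{dq/m}\}$. The same then holds for some fixed $\sigma$.

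**The second term.** By (8), it suffices to prove $\epsilon^*\ge c\gamma$. Let $N_0=\lceil C_1\kappa L\rceil$. If $p<4qN_0$, the first term already gives $\epsilon^*\ge c/\sqrt{n\kappa L}\ge c\gamma$. So assume $p\ge4qN_0$.

*The class.* Let $d'=\lfloor d/4\rfloor$ and $r'=q-r$. The main points of the domain are the tuples $(j,l,t,y,y',z)$ with
$$j\in[r'],\quad l\in[d'],\quad t\in\{0,\dots,2^b-1\},\quad y,y'\in\{0,1\},\quad z\in\{0,1\}^r.$$
There are $q$ types of hypotheses.

- For each $i\in[r]$, there is a single hypothesis $g_i$, whose value is $z_i$.
- For each $j\in[r']$, there is a family $h_{j,\theta}$ indexed by $\theta\in\{0,\dots,2^b-1\}^{d'}$. On a point with first entry $j$, its value is $y$ if $t\le\theta_l$ and $y'$ otherwise. On the other main points, its value is $1$.

Each type also has an anchor point, on which the hypotheses of that type equal $0$ and all others equal $1$.

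On $s$ points, the class has at most $q(1+s/d')^{d'}$ patterns. Since $\log_2(1+x)\le1+x/2$, a shattered set has size $s\le2\log_2q+2d'\le d$.

*The distributions.* The vector $\theta$ has $d'b$ binary digits. Fix a digit position $\beta$, belonging to $\theta_l$, and a value $a\in\{0,1\}$. Let $\psi(t)$ indicate that the corresponding digit of $t$ equals $a$, and put $\psi(-1)=0$.

Define $\mathcal D_{j,\beta,a,P}$ on the points that begin with $(j,l)$ as follows. Draw $z\sim P$, a fair bit $y'$, and a uniform $t$, independently. Then draw $y$ with mean $(1-\psi(t)+\psi(t-1))/2$. By telescoping, $h_{j,\theta}$ has expected loss $1/2-\Delta\psi(\theta_l)$.

Consider a tuple with one hypothesis of each type, among them $h_{j,\theta}$. With $\mu$ the mean of $P$, its best loss on $\mathcal D_{j,\beta,a,P}$ is
$$\min\{1/2,\min_i\mu_i\}-\psi(\theta_l)\,\big(\Delta-G(P)\big).\tag{10}$$

*The clients.* Set
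$$B=\min\{d'b,\lfloor p/(4qN_0)\rfloor\},\qquad N=\lfloor p/(4qB)\rfloor.$$
Then $N\ge N_0$ and $r'BN\ge p/16$. Select $B$ digit positions, and draw uniform bits $\sigma_{j\beta}$ for each $j\in[r']$ and each selected $\beta$.

Each triple $(j,\beta,a)$, which we call a cell, receives $N$ clients with distributions $\mathcal D_{j,\beta,a,P_k}$. The $P_k$ are drawn independently, from $\Pi_0$ if $a=\sigma_{j\beta}$ and from $\Pi_1$ otherwise. Each anchor receives $2BN$ clients that sample only that point. This uses at most $4qBN\le p$ clients.

If the output misses a type, then it repeats another. Replacing a hypothesis of the repeated type by one of the missing type saves $2BN$ on the anchor clients. It harms at most $2BN$ clients, by at most $1$ each. So we may again assume that the output has one hypothesis of each type, and its selected digits then estimate $\sigma$.

*The bits cannot be learned.* Flipping a bit changes the law of the data of $2N$ clients. By Lemma 11, the total variation distance is zero if $\Lambda_0\ge n$, and at most $Ne^{-K-L}$ otherwise.

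By the maximality of $b$, we have $n\le4^{b+2}\kappa$, so $\log(en)\le6b\kappa$. Therefore
$$N\le\max\Big\{2N_0,\ \frac p{4qd'b}\Big\}\le\max\{2N_0,\ 12\kappa e^{\Lambda_0}\}.$$
When $\Lambda_0<n$, we have $K=C_2\Lambda_0$ and $\kappa\le2L+K$. Hence $Ne^{-K-L}\le1/3$ for large $C_2$. So, with probability at least $1/5$, at least $r'B/6$ digits are wrong.

*Wrong digits are costly.* For each cell, let $Y_{j\beta a}$ be the sum of $G(P_k)$ over its clients. Compare the output with a tuple whose selected digits equal $\sigma$. By (10), a wrong digit increases the sum of the clients' losses by
$$Y_{j,\beta,1-\sigma_{j\beta}}-Y_{j,\beta,\sigma_{j\beta}}.$$
Given $\sigma$, this difference has mean at least $N\gamma/50$.

Let $S=\sum_{j,\beta,a}|Y_{j\beta a}-\mathbb E[Y_{j\beta a}\mid\sigma]|$. By Lemma 11 and $N\ge C_1c_0R/\gamma$,
$$\mathbb ES\le2r'B\sqrt{3N\gamma R}\le r'BN\gamma/12000$$
when $C_1$ is large. Thus $S\le r'BN\gamma/600$ with probability at least $19/20$.

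Combining the two events, with probability at least $3/20$ the excess risk is at least
$$\frac1p\Big(\frac{r'B}6\cdot\frac{N\gamma}{50}-\frac{r'BN\gamma}{600}\Big)\ge\frac\gamma{9600}.$$
By averaging, the same holds for some fixed choice of $\sigma$ and of the $P_k$. Since $3/20>1/10$, we conclude that $\epsilon^*\ge\gamma/9600$. ∎
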